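# When an Easy Coordinate Helps: Minimax Pareto Regret for Every Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial multi-objective bandit, each of $K$ arms has a $D$-dimensional loss in each of $T$ rounds. Pareto regret measures how far one arm beats the learner in all coordinates at once. Let $L_0$ be the smallest cumulative loss of any arm in any coordinate, and let $D\ge2$. Guan and Xu proved that for $K\ge4$ the minimax Pareto regret has order $W=\min\{T-L_0,\sqrt{K(T-L_0)}\}$, and they left $K\in\{2,3\}$ open. We determine the remaining rates, which fall into three regimes. With two arms the rate is $\Theta(\min\{1+L_0,W\})$. With three arms and at least three coordinates it is $\Theta(W)$. With three arms and two coordinates it is $\min\{L_0+T^{1/3},W\}$, up to a polylogarithmic factor on the term $T^{1/3}$. Thus an unidentified easy coordinate can reduce Pareto regret polynomially, and the number of coordinates can change the exponent.

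## 1 Introduction

Adversarial bandits (Auer et al., 2002) model repeated decisions whose outcomes follow no statistical law. In the multi-objective version (Drugan and Nowé, 2013; Xu and Klabjan, 2023), outcomes are vectors, and the learner tries to ensure that no fixed arm is much better in every coordinate.

With one coordinate, regret is small when the best arm has small loss (Allenberg et al., 2006; Lykouris et al., 2018). Guan and Xu (2026b) asked whether this survives when the small loss occurs in an unknown coordinate. For four or more arms they showed that it does not: running Poly-INF on an arbitrary coordinate is already minimax optimal. Their lower bound uses two groups of at least two arms each, and they left a matching bound for two or three arms open. This leads to our question:

> *Is committing to one coordinate optimal for every number of arms?*

It is not. At $L_0=0$, the minimax regret is constant with two arms. With three arms it is $T^{1/3}$ up to logarithms in two dimensions, and $\sqrt T$ in three or more.

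Our contributions are three lower bounds, all valid under full information, and two bandit algorithms. The two-arm algorithm is a greedy rule. The three-arm algorithm is the main technical contribution. It must pass through a state from which regret $\sqrt T$ could be forced, and it hides the time at which it does so. Together these results remove the hypothesis $K\ge4$ from the minimax theorem of Guan and Xu.

## 2 Problem Formulation

### 2.1 Setting and notation

An oblivious adversary fixes losses $\ell_i(t)=(\ell_{i,d}(t))_{d\le D}\in[0,1]^D$. Rewards are one minus losses. In round $t$ the learner pulls $a_t\in[K]$ and observes only $\ell_0(t):=\ell_{a_t}(t)$. For a sequence $x$ and a set $I$ of rounds, write $x(I)=\sum_{t\in I}x(t)$. All implicit constants are absolute.

### 2.2 Regret

The regret vector against arm $i$ is $R_i(I)=\ell_0(I)-\ell_i(I)$, with entries $R_{i,d}(I)$. When $I$ is omitted, it consists of all rounds so far. The Pareto regret of Guan and Xu (2026b) is

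$$R_T^{\rm fs}=\Big[\max_i\min_d R_{i,d}([T])\Big]_+ .$$

### 2.3 Mathematical form of the main question

Let $L^\star=\min_{i,d}\ell_{i,d}([T])$. For $L_0\in[0,T]$, put $U_0=T-L_0$ and $W=\min\{U_0,\sqrt{KU_0}\}$. We study

$$\mathcal V_{K,D,T}(L_0)=\inf_{\mathcal A}\ \sup_{\ell:\,L^\star=L_0}\mathbb E_{\mathcal A}[R_T^{\rm fs}],$$

where the policy $\mathcal A$ may know $T$ and $L_0$. Throughout, $K,D\ge2$ and $T\ge6$. Guan and Xu (2026b) proved

$$\mathcal V_{K,D,T}(L_0)\le10W\quad(K\ge2),\qquad \mathcal V_{K,D,T}(L_0)\ge2^{-27}W\quad(K\ge4).\tag{1}$$

## 3 Lower Bound Analyses

Each construction has a prefix, which leaves the learner behind an arm in one coordinate, and a continuation, which turns that deficit into Pareto regret.

Let $K\le3$ and let $n$ be a multiple of 32. Suppose that during the prefix arm $j$ lost $g\in[0,n]$ more than arm $i$ in coordinate $d$. The continuation $C(d,i,j)$ uses independent fair bits $\xi_t$ and the following losses.

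| | arm $i$ | arm $j$ | third arm, if any |
|---|---|---|---|
| coordinate $d$ | $g/n$ | $0$ | $0$ |
| every other coordinate | $\xi_t$ | $1-\xi_t$ | $1$ |

Its length is $n$ with probability $1/2$, and uniform on $[n]$ otherwise.

**Lemma 1 (Conversion).** *Let $n$ exceed an absolute constant and let $0<x\le\sqrt n$. Suppose that after the prefix $R_{i,d}\ge x$, $g\le8x$, and $R_{i,d'},R_{j,d'}\ge-\sqrt n$ for all $d'\ne d$. Then every full-information policy has conditional expected Pareto regret $\Omega(x)$ after $C(d,i,j)$.*

The exponent $1/3$ comes from a prefix in which three arms lose

$$(0,1),\qquad(\zeta_t,0),\qquad(1-\zeta_t,0),\tag{2}$$

where the $\zeta_t$ are fair bits. A learner that avoids arm 1 for $m$ rounds falls about $\sqrt m$ behind in coordinate 1. Pulling arm 1 builds a lead there but opens a deficit in coordinate 2. Noise can erase the lead until it exceeds about $\sqrt T$. An adversary that stops the prefix at a random time catches the learner in this state with probability about $\sqrt T/m$, and then inflicts regret $\sqrt T$. The costs $\sqrt m$ and $T/m$ balance at $m=T^{2/3}$. Appendix A.2 makes this precise and gives the other two prefixes.

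**Theorem 2 (Lower bounds).** *The following hold even under full information.*

1. *For $K\in\{2,3\}$, $\mathcal V_{K,D,T}(L_0)=\Omega(\min\{1+L_0,W\})$.*
2. *For $D\ge3$, $\mathcal V_{3,D,T}(L_0)=\Omega(W)$.*
3. *$\mathcal V_{3,2,T}(L_0)=\Omega(\min\{U_0,U_0^{1/3}\})$.*

**Relation to existing lower bounds.** The idea of following an ambiguous prefix by noise in another coordinate is due to Guan and Xu (2026b), as is the padding that fixes $L^\star$ exactly. They need a group of tied arms for each candidate coordinate. Lemma 1 instead closes the gap between two arms gradually and stops at a random time.

## 4 Algorithms and Upper Bound Analyses

To improve on (1), we let different arms be handled by different coordinates.

### 4.1 When there are two arms

Let $O_{i,d}$ be the loss observed so far on arm $i$ in coordinate $d$, and let $\rho_i=\min_dO_{i,d}$. The greedy rule pulls an arm with the smaller $\rho_i$. It needs neither $T$ nor $L_0$.

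**Theorem 3 (Two arms).** *For $K=2$, the greedy rule always has $R_T^{\rm fs}\le L^\star+1$.*

*Proof.* An arm attaining $L^\star$ always has $\rho_i\le L^\star$. Hence an arm is pulled only when its index is at most $L^\star$, and no index ever exceeds $L^\star+1$. Only pulls of arm 2 contribute to $R_1$, so $R_{1,d}\le O_{2,d}$ for every $d$. Thus $\min_dR_{1,d}\le\rho_2$, and symmetrically $\min_dR_{2,d}\le\rho_1$. ∎

### 4.2 When there are three arms and two coordinates

After a short elimination, the learner can name the arms so that arm 1 appears lossless in coordinate 1 and arm 2 in coordinate 2. The algorithm then has three stages.

- **Waiting.** It keeps $R_{2,1},R_{3,1},R_{1,2},R_{3,2}$ small. Occasional pulls of the lossless arms pay for the cost of learning.
- **Crossing.** When those pulls become too expensive, it has a large lead over one arm. At a hidden time it spends part of this lead to gain slightly more than $\sqrt T$ over the other two.
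- **Holding.** It protects these leads, using a second hidden time if one of them must be given up.

Each hidden time is badly placed with probability about $T^{-1/6}$, at a cost of about $\sqrt T$. Appendices A.3–A.5 give the algorithm and its analysis.

**Theorem 4 (Three arms, two coordinates).** *For $K=3$ and $D=2$, there is a bandit algorithm that, given $T$ and $L_0$, satisfies*

$$\mathbb E[R_T^{\rm fs}]=O(L_0+T^{1/3}\log^9T)$$

*on every loss sequence with $L^\star=L_0$.*

The lower and upper bounds combine as follows.

**Theorem 5 (Minimax rate).** *For all $K,D\ge2$, $T\ge6$ and $L_0\in[0,T]$, the order of $\mathcal V_{K,D,T}(L_0)$ is given by this table.*

| Case | Lower bound | Upper bound | Order at $L_0=0$ |
|---|---|---|---|
| $K=2$ | $\min\{1+L_0,W\}$ | same | $1$ |
| $K=3,\ D=2$ | $\min\{L_0+T^{1/3},W\}$ | $\min\{L_0+T^{1/3}\log^9T,W\}$ | $T^{1/3}$ up to logarithms |
| $K=3,\ D\ge3$ | $W$ | same | $\sqrt T$ |
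| $K\ge4$ (Guan and Xu) | $W$ | same | $\min\{T,\sqrt{KT}\}$ |

In the first two rows the rate is not monotone in $L_0$. It grows until $L_0$ is of order $\sqrt T$, and from there it follows $W$.

**Extension to the full-information setting.** Our lower bounds allow full information, and the upper bounds use only bandit feedback. The first three rows therefore hold in both models.

## 5 Conclusions and Future Work

An unidentified easy coordinate improves the order of minimax Pareto regret exactly when $K=2$ or $(K,D)=(3,2)$. Two questions remain. First, for $(K,D)=(3,2)$ and $L_0<T^{1/3}\log^9T$, our bounds leave a polylogarithmic gap. Second, we use knowledge of $L_0$ to attain the full curves, as the definition of $\mathcal V$ permits. We do not know whether one policy can attain them for all $L_0$ simultaneously.

## A Technical appendices

Appendix A.1 discusses related work, and A.2 proves the lower bounds. Appendices A.3–A.5 prove Theorem 4, and A.6 proves Theorem 5.

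### A.1 Related work

**Multi-objective bandits.** In the stochastic model, Pareto regret can follow the easiest objective (Guan and Xu, 2026a). In the adversarial model, the minimax upper bounds of Xu and Klabjan (2023) and Guan and Xu (2026b) use a coordinate or weighting fixed before play. The latter paper also eliminates arms by observed loss when the zero-loss coordinate is known. Our greedy rule and the live pairs of A.4 extend that device.

**Scalar bandits.** Zhang (2026) obtains the optimal scalar small-loss rate. Our subroutines adapt older ideas, and we prove the exact forms needed.

- Track freezes arms of low weight, as in Allenberg et al. (2006) and Lykouris et al. (2018). Its estimator is a logarithmic form of implicit exploration (Kocák et al., 2014; Neu, 2015; see also Audibert and Bubeck, 2010).
- Favor is a high-probability version of the unbalanced guarantee of Lattimore (2015).
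- Steer is an approachability strategy in the sense of Blackwell (1956).
- The drift correction in the holding stage is in the spirit of Page (1954).

### A.2 Lower-bound analysis

**Proof of Lemma 1.** Replacing a pull of the third arm by a pull of $j$ can only lower the learner's losses, so assume that only $i$ and $j$ are pulled. Run the continuation for all $n$ rounds and draw its actual length afterwards. Let $k_t$ count the pulls of $j$ in its first $t$ rounds.

For $d'\ne d$, a pull of $j$ changes $R_{i,d'}$ by a fresh fair sign, and a pull of $i$ does the same to $R_{j,d'}$. We may generate each sign after the pull, as the next unused step of one of two independent simple random walks $S,S'$. The changes by time $t$ are then $S(k_t)$ and $S'(t-k_t)$.

By Donsker's theorem, with probability bounded below by a positive constant, both walks stay above $2\sqrt n$ on $[n/32,n]$. Work on this event. While $k_t\le n/16$, we have $R_{i,d}\ge x-g/16\ge x/2$.

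If $k_n\le n/16$, the two arms are tied in coordinate $d$ at time $n$. Then $R_{j,d}\ge x/2$ and $R_{j,d'}\ge\sqrt n$. Otherwise, at least $n/32$ times $t$ satisfy $n/32\le k_t\le n/16$. At each of them, $R_{i,d}\ge x/2$ and $R_{i,d'}\ge\sqrt n$. In both cases the random length gives regret at least $x/2$ with probability at least $1/64$. ∎

**Proof of Theorem 2.** Let $u=\min\{1,U_0\}$. In round 1, give a uniformly random arm reward $u$ in every coordinate, and give the others zero. Afterwards give all arms and coordinates common rewards totalling $U_0-u$. This shows $\mathcal V\ge u/2$. It settles all three claims when $U_0$ is bounded, and claim 1 when $L_0<1$.

Now let $U_0$ be large, and let $n$ be the largest multiple of 32 not exceeding $U_0/2$. Each construction below lasts at most $2n$ rounds and has $L^\star\le L_0$. At least $L_0$ rounds remain, so appending losses common to all arms and coordinates makes $L^\star=L_0$ without changing regret. Averaging then gives a deterministic hard sequence for each policy.

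*Claim 1.* For $h=\lfloor\min\{L_0,\sqrt n\}\rfloor$ rounds, arm 1 has unit loss in coordinate 2 only, and arm 2 in coordinate 1 only. A third arm has unit loss everywhere. Then $R_{1,1}+R_{2,2}\ge h$, and every regret is at least $-h$. Choose $d\in\{1,2\}$ uniformly and use $C(d,d,3-d)$. Here $g=h$, and arm $d$ loses at most $h\le L_0$ in coordinate $d$. With probability at least $1/2$, Lemma 1 applies with $x=h/2$.

*Claim 2.* For $h=\lfloor\sqrt n\rfloor$ rounds, arm $k$ has unit loss in coordinate $k$ only. Choose $d\in\{1,2,3\}$ uniformly, let $i,j$ be the arms other than $d$, and use $C(d,i,j)$. Here $g=0$ and $L^\star=0$. After the prefix, $R_{i,d}$ equals the number of pulls of arm $d$. With probability at least $1/3$, Lemma 1 applies with $x=h/3$.

*Claim 3.* Put $m=\lfloor n^{2/3}\rfloor$ and $x=\sqrt m$. Choose uniformly among three scenarios.

1. Play (2) for $m$ rounds, then $C(1,i,j)$, where $\{i,j\}=\{2,3\}$ and $i$ has the smaller loss in coordinate 1.
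2. Play (2) for $m$ rounds, then $C(2,2,3)$.
3. Play (2) for a number of rounds uniform on $[m]$, then $C(2,2,3)$.

Each has $L^\star=0$. Couple them through one play of the full prefix. Let $N_t$ and $k_t$ count the pulls of arms 1 and 3. Define independent walks $S,S'$ for coordinate 1 as above, counting pulls of arm 1 as pulls of arm 2. At time $t$,

$$R_{2,1}\ge S(k_t)-N_t,\qquad R_{3,1}\ge S'(t-k_t)-N_t,\qquad R_{2,2}=R_{3,2}=N_t .$$

The gap between arms 2 and 3 in coordinate 1 is $|S(k_t)-S'(t-k_t)|$.

Let $E$ be the event that both walks stay in $[-3x,3x]$ up to time $m$ and above $2x$ on $[m/2,m]$. Donsker's theorem gives $\mathbb P(E)=\Omega(1)$. On $E$ there are three cases.

- If $N_m\le x$, one walk has made at least $m/2$ steps. So $R_{i,1}=\max\{R_{2,1},R_{3,1}\}\ge x$ and $g\le6x$. Scenario 1 gives regret $\Omega(x)$.
- If $x<N_m\le\sqrt n/2$, both regrets in coordinate 1 are at least $-3x-\sqrt n/2\ge-\sqrt n$. Scenario 2 gives $\Omega(x)$.
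- If $N_m>\sqrt n/2$, then $\Omega(\sqrt n)$ times $t$ have $N_t\in[\sqrt n/4,\sqrt n/2]$. At each, Lemma 1 applies with deficit $\sqrt n/4$. Scenario 3 gives $\Omega(n/m)$.

All three bounds are $\Omega(n^{1/3})$. ∎

**Remark.** Theorem 4 fails against an adaptive adversary. Take $m=\lfloor n/36\rfloor$ above. Start $C(2,2,3)$ as soon as $N_t>x$, and use scenario 1 if that never happens. Since $4x+1\le\sqrt n$, Lemma 1 applies on $E$ in either case. The regret is $\Omega(\sqrt T)$ at $L_0=0$.

### A.3 Subroutines

From now on $T$ exceeds an absolute constant, and $o(\cdot)$ refers to $T\to\infty$. Put

$$\lambda=\log T,\qquad r=T^{1/3},\qquad H=\sqrt T .$$

"With high probability" means with probability $1-O(T^{-3})$.

We use Freedman's (1975) inequality in the following form, which includes a union bound over intervals. Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and fix $0<\kappa\le1/b$. With high probability, every interval $I$ satisfies

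$$|\xi(I)|\le\kappa\sum_{t\in I}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+O(\lambda/\kappa).\tag{3}$$

In particular, suppose $x(t)\in[0,2]$ and $p(t)$ are determined before a coin $\chi(t)$ of bias $p(t)$ is tossed. Then

$$\tfrac12(px)(I)-O(\lambda)\le(\chi x)(I)\le2(px)(I)+O(\lambda).\tag{4}$$

For constant $p\ge\lambda/T$ and $|x(t)|\le2$, we also get

$$|(\chi x)(I)-p\,x(I)|=O(\sqrt{\lambda pT}).\tag{5}$$

In the next three lemmas, option $i$ has loss $x_i(t)$ with entries in $[0,1]$. The losses may be adaptive, provided that the subroutine's current draw is independent of them given the past. The incurred loss is $X(t)$.

**Track$(\eta)$.** Keep a distribution $q$ on two or three options, initially uniform. Draw $a$ from $p$, defined as $q$ conditioned on $\{i:q_i\ge\eta\}$. Put $y=\log(1+\eta x_a/p_a)$, multiply $q_a$ by $e^{-y}$, and renormalize.

**Lemma 6.** *For $1/T\le\eta\le1/10$, with high probability all intervals $I$ and options $i$ satisfy*

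$$X(I)\le(1+O(\eta))\,x_i(I)+O(\lambda/\eta).$$

*In particular, Track$(1/H)$ has regret $O(\lambda H)$ on every interval.*

*Proof.* Let $Y_i(t)=y\,\mathbf 1\{a=i\}$. The conditional mean of $e^{Y_i(t)}$ is at most $1+\eta x_i(t)\le e^{\eta x_i(t)}$. Markov's inequality and a union bound give

$$Y_i(I)\le\eta x_i(I)+O(\lambda).\tag{6}$$

Since $p_a\ge q_a\ge\eta$, we have $e^y\le2$, so all weights stay at least $\eta/2$. Put $U(t)=-\log(1-q_a(1-e^{-y}))$. Over $I$, $\log q_i$ changes by $U(I)-Y_i(I)$. Hence $|U(I)-Y_i(I)|=O(\lambda)$ for every $i$.

Also $q_a/p_a\ge1-2\eta$, so

$$U(t)\ge q_a(1-e^{-y})=\frac{q_a}{p_a}\,\eta x_ae^{-y}\ge\eta\big((1-2\eta)x_a-y\big).$$

Summing gives $\eta(1-2\eta)X(I)\le U(I)+\eta\sum_jY_j(I)\le(1+3\eta)Y_i(I)+O(\lambda)$. Now apply (6). ∎

**Favor.** There are two options, 0 and 1. Put $\eta=r^{-2}$ and start from $p=1/r$. While $p\le1/2$, choose option 1 with probability $p$ and update as follows.

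- After option 1, multiply $p$ by $e^{-y}$, where $y=\log(1+\eta x_1/p)$.
- After option 0, put $y=0$ and multiply $p$ by $1+\eta(1-1/r)x_0/(1-p)$.

Once $p>1/2$, switch to Track$(1/H)$.

**Lemma 7.** *With high probability, at all times Favor has regret $O(\lambda r)$ against option 0 and $O(\lambda r^2)$ against option 1.*

*Proof.* Let $I$ be an initial interval ending no later than the switch. As in (6), $y(I)\le\eta x_1(I)+O(\lambda)=O(r)$.

Consider the regret against option 0 plus $p/\eta$. Choosing option 1 changes it by $x_1(1-e^{-y})-x_0\le y-x_0$. Choosing option 0 changes it by $(1-1/r)x_0p/(1-p)$. Apart from $y$, these upper bounds lie in $[-1,1]$, have conditional mean $-px_0/r$, and have second moment at most $2px_0$. Inequality (3) with $\kappa=1/(2r)$ gives

$$X(I)-x_0(I)\le O(\lambda r)-r^2p .$$

Next, $\log p$ rises by at most $\log r$ over $I$. Using $\log(1+u)\ge u-u^2$, we obtain

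$$\eta(1-1/r)\sum_{t\in I}\frac{x_0(t)\,\mathbf 1\{\text{option 0 is chosen}\}}{1-p(t)}\le\eta x_1(I)+O(\lambda).$$

By (3), the sum is at least $x_0(I)-O(\lambda H)$. Hence $x_0(I)\le x_1(I)+O(\lambda r^2)$, which proves both claims up to the switch. At the switch, the regret against option 0 is at most $-r^2/3$. Track then adds only $O(\lambda H)=o(r^2)$ to either regret. ∎

**Lemma 8 (Steer).** *Consider three arms with two-dimensional losses satisfying $x_{1,1}=x_{2,2}=0$, and fix $v\in(0,1]^2$. There is a bandit algorithm that with high probability, at all times, has*

- *regret $O(\lambda H)$ in coordinate 1 against arms 2 and 3, and*
- *regret $O(\lambda H)$ in the loss $v\cdot x$ against every sequence that plays arm 1 on one interval, possibly empty, and arm 3 elsewhere.*

*Proof.* Index these $O(T^2)$ requirements by $k$. Each has an arm sequence $\sigma_k$, a direction $u_k\in\{(1,0),v\}$, and a weight $w_k$, initially 1. For each $d$, let $q_{\cdot,d}$ be the distribution with

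$$q_{i,d}\ \propto\sum_{k:\,\sigma_k(t)=i}w_ku_{k,d}.$$

Only requirements with direction $v$ use arm 1, and none of them uses arm 2. Thus $q_{1,2}+q_{3,2}=1$ and $q_{1,2}\ge q_{1,1}$. It follows that the three numbers

$$q_{1,2},\qquad q_{2,1},\qquad\min\{q_{3,1},q_{3,2}\}$$

sum to at least 1. Draw $a\in\{1,2,3\}$ with probabilities proportional to them. Arm $i$ then has probability at most $q_{i,d}$ whenever $x_{i,d}>0$.

Put $\eta=1/H$ and $y_d=\log(1+\eta x_{a,d}/q_{a,d})$, with $y_d=0$ if $x_{a,d}=0$. Let $g_{i,d}=\eta x_{a,d}-y_d\mathbf 1\{a=i\}$. Multiply $w_k$ by $\exp(\frac12\sum_du_{k,d}\,g_{\sigma_k(t),d})$.

By convexity, this factor is at most $1+\frac12\sum_du_{k,d}(e^{g_{\sigma_k(t),d}}-1)$. Moreover,

$$\sum_iq_{i,d}e^{g_{i,d}}=e^{\eta x_{a,d}}\big(1-\eta x_{a,d}e^{-y_d}\big)\le e^{\eta x_{a,d}(1-e^{-y_d})}\le1+2\eta y_d .$$

So the total weight grows by a factor of at most $1+\eta(y_1+y_2)$ per round. The bound on the sampling probabilities gives (6) for each sequence $y_d\mathbf 1\{a=i\}$. Hence $\log w_k\le O(\lambda+\eta^2T)=O(\lambda)$ at all times. Expand $\log w_k$, apply (6) on the at most three pieces of $\sigma_k$, and divide by $\eta$. ∎

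### A.4 Algorithm specifications

By (1), it suffices to prove Theorem 4 for $L_0\le H$. Put

$$M=\lambda^3r^2,\qquad G=\lambda^3H,\qquad G'=\lambda^3G,\qquad\alpha=\lambda/r,\qquad\beta=\lambda^2/r .$$

#### Live pairs, opening and closing

Every arm–coordinate pair starts *live*. It dies when its total observed loss exceeds $L_0$, or when its loss observed in the survey rounds defined below exceeds $\lambda^2$. Fix a pair attaining $L^\star$ and call it the *easy pair*. By (4), with high probability it never dies. If all pairs die, the algorithm plays arbitrarily.

The *censored loss* $\tilde\ell_{i,d}(t)$ is 0 if $(i,d)$ is live at the start of round $t$, and $\ell_{i,d}(t)$ otherwise. Let $Z_{i,d}$ be the regret computed with censored losses. The learner loses at most $L_0+1$ on each pair while it is live, so

$$R_{i,d}(I)\le Z_{i,d}(I)+3(L_0+1).\tag{7}$$

The same comparison holds against any sequence of arms.

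The *opening* pulls an arm that is live in both coordinates as long as one exists. It incurs no censored loss. The *closing* applies if, after the opening and before the crossing, all live pairs lie in one coordinate. It pulls live arms until the end.

If the closing does not apply after the opening, rename arms and coordinates so that the live pairs are $(1,1)$, $(2,2)$, and possibly $(3,2)$. While arms 2 and 3 are both live, the algorithm treats them symmetrically. We may therefore give the name 2 to the one that lives longer, breaking a tie in favor of the easy pair. The *guarded regrets* are $Z_{2,1},Z_{3,1},Z_{1,2},Z_{3,2}$, that is, the $Z_{i,d}$ with $i\ne d$.

#### The policy Pair$(\eta)$

This policy runs two independently randomized copies of Track$(\eta)$. The first proposes $J\in\{2,3\}$ and is fed $\tilde\ell_{0,1}$. The second decides whether to pull arm 1 or accept $J$, and is fed $\tilde\ell_{0,2}$.

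While $(1,1)$ and $(2,2)$ are live, option $j$ costs the first copy at most $\tilde\ell_{j,1}$. The second copy's options cost $\tilde\ell_{1,2}$ and at most $\tilde\ell_{3,2}$. By Lemma 6, on every interval $I$ of the rounds given to Pair,

$$\tilde\ell_{0,d}(I)\le(1+O(\eta))\,\tilde\ell_{i,d}(I)+O(\lambda/\eta)\qquad(i\ne d).\tag{8}$$

#### The waiting stage

This stage has up to three *runs*. Any death ends the current run. Runs are divided into epochs, each of which is *tight* or *loose*. Every round receives a freshly drawn type.

| Type | Probability | Action |
|---|---|---|
| survey | $3/r^2$ | Pull a uniformly random arm. |
| forced | $\beta$ | Pull arm 2. |
| probe | $\alpha$ if tight, $1/H$ if loose | Pull arm 1 if the epoch is tight or a test is active. Otherwise the probe is *idle*: sample from Pair without updating it. |
| base | the rest | Follow and update Pair$(1/r)$. |

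- Run 1 takes place only if three pairs are live. It has no forced rounds.
- Run 2 starts when exactly $(1,1)$ and $(2,2)$ are live. It is *completed* when
$$\beta^{-1}\ell_{2,1}(\text{forced rounds of the run})-\tilde\ell_{0,1}(\text{run})\ge M.\tag{9}$$
- Run 3 follows the completion of Run 2. It is Run 2 with arms 1, 2 exchanged and coordinates 1, 2 exchanged.

If Run 3 is completed, the algorithm uses Pair with Favor in place of Track until a pair dies. The favored options are "arm 3" and "accept". Definitions and facts stated below for Runs 1 and 2 apply to Run 3 after the exchange.

*Epochs.* Let $A$ and $B$ be the totals of $\ell_{1,2}$ and $\ell_{2,2}+\ell_{3,2}$ in the run so far. Let $\hat A$ and $\hat B$ be $r^2$ times the corresponding losses observed in its surveys. An epoch has scale $S$, the value of $M+\hat A+\hat B$ at its start, and ends when this quantity reaches $2S$. It is loose if $\hat A\ge20(M+\hat B)$ at its start, and tight otherwise. There are $O(\lambda)$ epochs.

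*Tests.* Let $X_d$ be the learner's censored loss in coordinate $d$ on all base rounds so far, over all runs. At the start of a loose epoch, set

$$s=S/4,\quad m=M+X_1/\lambda^2,\quad\mu=\min\{m,s\},\quad\omega=\mu/s,\quad f=\ell_{1,1}+\omega\ell_{1,2}.$$

Divide the epoch into consecutive *windows*. A window closes when $X_1$ has grown by at least $10G$ within it. Each window is selected independently, on opening, with probability $\lambda^2G/\mu$. In a selected window, a test is active until the total of $f$ over its probes exceeds $3\lambda^3$. If the window closes with the test still active, and the run has not just ended, the window *passes* and the crossing begins.

#### The crossing stage

Keep $s,m,\mu,\omega,f$ and the names from the passing window's run. From here on there are no surveys, and one *override* takes priority: if coordinate 2 has no live pair, pull arm 1 until the end.

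Run Track$(1/H)$ on the three arms with losses $f/2$, $\ell_{2,1}/2$, $\ell_{3,1}/2$. Let $N$ be the loss in coordinate 2 from its pulls of arm 1. Stop when $\omega N\ge2G$, or when the total of $\ell_{0,1}+\omega\ell_{0,2}$ in this stage reaches $\mu/2$.

#### The holding stage

*If $\omega\ge\lambda^{-3}$.* Use Pair$(1/H)$ while $(1,1)$ is live. When it dies, draw $\theta$ uniformly from $[0,M/4]$ and run Track$(1/H)$ on arms 2, 3 in coordinate 1. Once the learner's censored loss in coordinate 2 during this last step exceeds $\theta$, switch permanently to arm 2. At that point it is the only live arm.

*If $\omega<\lambda^{-3}$.* Put

$$v=(1,\lambda^3\omega),\qquad Q=\lambda^3m/30,\qquad\gamma=H/Q,$$

and draw $\theta$ uniformly from $[0,Q]$. Start *monitoring*: Track$(1/H)$ on arms 2, 3 in coordinate 1 proposes $J$. With probability $\gamma$, pull arm 1 instead, feed Track zero, and set $\hat z=-\ell_1/\gamma$. Otherwise pull $J$ and set $\hat z=\ell_J/(1-\gamma)$.

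Count time from the start of monitoring, and let $P_t=v\cdot\hat z([t])-Qt/T$. Monitoring ends at the first of two events.

- **Exit A:** $\hat z_1([t])\le-3Q$. Finish with Track$(1/H)$ on all three arms in coordinate 1.
- **Exit B:** $P_t\ge\theta$. Finish with Steer on the censored losses while exactly $(1,1)$ and $(2,2)$ are live. At other times use Track$(1/H)$ on all three arms with losses $v\cdot\tilde\ell_i/2$. Start a fresh copy after each death.

### A.5 Upper bound for three arms and two coordinates

We invoke (3)–(5) and Lemmas 6–8 a total of $O(\lambda)$ times, each conditionally on the history at the start of the relevant run, epoch or step. We work on the event that all their conclusions hold. Its complement contributes $O(1)$ to the expected regret. Below, "run" as an argument means the current run so far.

**Lemma 9 (Coarse bounds).**

1. *The runs contain $o(M)$ non-base rounds. On any interval of the runs, each guarded regret rises by at most $o(M)$.*
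2. *During Run 2, $Z_{2,1}(\mathrm{run})\ge-2M$. On completion, $Z_{2,1}(\mathrm{run})\le-M+o(M)$.*
3. *Throughout an epoch, $A+B=O(S)$ and $\ell_{1,1}(\mathrm{run})=o(M)$. In a tight epoch, $A=O(M+\tilde\ell_{3,2}(\mathrm{run}))$.*
4. *Throughout a loose epoch, $M\le s\le T$ and $Z_{1,2}\le-s$.*

*Proof.* There are $O(\beta T)=o(M)$ non-base rounds by (4). Base rounds contribute $O(r^2)$ by (8). This gives part 1.

By (5), the left side of (9) is within $O(r^2)$ of $-Z_{2,1}(\mathrm{run})$. Its steps are at most $1/\beta$, which gives part 2.

By (4), $\hat A,\hat B$ approximate $A,B$ within a factor 2 and an additive $O(\lambda r^2)$. The survey death rule likewise shows that a pair live during the run has true loss $O(\lambda^2r^2)=o(M)$ in it. Thus $B\le\tilde\ell_{3,2}(\mathrm{run})+o(M)$. A tight epoch starts with $S\le21(M+\hat B)$, and part 3 follows.

A loose epoch starts with $S\ge21M$ and $A-B\ge\frac8{21}S-o(M)\ge S/3$. Hence $M\le s\le T$. At that time $Z_{1,2}(\mathrm{run})\le Z_{3,2}(\mathrm{run})+B-A$. Part 1 then gives $Z_{1,2}\le-S/3+o(M)\le-s$ throughout the epoch. ∎

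For a loose epoch, put $\phi=f+\omega(\ell_{2,2}+\ell_{3,2})$. Call an interval $I$ *good* if

$$f(I)\le7G\qquad\text{and}\qquad\ell_{2,1}(I),\ \ell_{3,1}(I)\ge9G .$$

Call a window *backed* if there is a good interval after it such that $\phi$ totals at most $\mu/4$ from the end of the window to the end of that interval.

**Lemma 10 (Tests).** *With high probability, every loose epoch increases $X_1$ by $O(\mu)$ and contains $O(\lambda^2)$ tests. The probability that an unbacked window passes is $O(\lambda^3r^{-1/2})$.*

*Proof.* Condition on the history at the start of a loose epoch. Imagine it continued without tests and with the live pairs frozen, until the scale doubles, the survey rule kills a pair, or time runs out. Condition also on the round types, the survey arms and Pair's draws in this continuation.

Tests affect neither the base rounds nor the surveys. Therefore the imagined windows are now fixed, the actual epoch is an initial part of the imagined one, and the selection coins remain independent. The survey estimates in Lemma 9 apply to the imagined epoch too. So $\phi$ totals $o(M)+O(\omega S)=O(\mu)$ on it.

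By (8), each closed window has $\ell_{2,1}(I),\ell_{3,1}(I)\ge9G$. By (4), a test stays active throughout a window with $f(I)\le G$, and it can do so only if $f(I)\le7G$. In particular, passing windows are good.

Only $O(\mu/G)$ windows have $f(I)>G$. The probability that none of the first $\lceil\mu/G\rceil$ others is selected is at most $e^{-\lambda^2}$. So with high probability the actual epoch has $O(\mu/G)$ windows, of which $O(\lambda^2)$ are selected.

Finally, consider the stretches from the end of one good window to the end of the next. They are disjoint, so only $O(1)$ of them have $\phi$-total above $\mu/4$. Counting the last good window too, only $O(1)$ good windows are unbacked. One of these is selected with probability $O(\lambda^2G/M)=O(\lambda^2r^{-1/2})$. Sum over the $O(\lambda)$ epochs. ∎

**Lemma 11 (Waiting).** *Throughout the waiting stage, the guarded regrets are at most $O(\lambda^5r)$. If no crossing begins, then $R_T^{\rm fs}=O(L_0+\lambda^5r)$.*

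*Proof.* Fix a time in the runs and a guarded regret $Z_{i,d}$. We first list the contributions that can be positive.

*Base rounds, idle probes and surveys.* By (8), base rounds contribute $O(X_d/r+\lambda r)$. Apply (4) to the loss of Pair's sample, once for base rounds and once for idle probes. This bounds the loss of idle probes by $O(X_d/H+\lambda)$. There are $O(r)$ surveys.

*Tests.* A test has no censored loss in coordinate 1. In coordinate 2 it loses at most $(3\lambda^3+2)/\omega=O(r)$, since $\omega\ge M/T$. All tests together contribute $O(\lambda^3r)$.

*Forced rounds.* Among the guarded regrets, those of Run 2 can raise only $Z_{3,1}$. By Lemma 9,

$$(\ell_{2,1}-\ell_{3,1})(\mathrm{run})=(Z_{3,1}-Z_{2,1})(\mathrm{run})\le3M .$$

By (5), they contribute $O(\beta M)=O(\lambda^5r)$.

*Probes in tight epochs.* These can raise only $Z_{3,2}$. By (4) and Lemma 9, they contribute $O(\alpha M+\alpha\tilde\ell_{3,2}(\mathrm{run}))$. The second term vanishes in Run 1. In Run 2, forced rounds lower $Z_{3,2}$ by at least $\frac\beta2\tilde\ell_{3,2}(\mathrm{run})-O(\lambda)$. Since $\beta=\lambda\alpha$, half of this gain pays for that term.

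It remains to cancel $O(X_d/r)$. Call a round *covered* if it offers a forced pull or a tight probe of arm $d$. By (4), the gains not yet spent lower $Z_{i,d}$ by at least $\frac\alpha4\tilde\ell_{i,d}(\text{covered rounds})-O(\lambda)$.

For $d=1$, the uncovered rounds are the loose epochs of Runs 1 and 2. For $d=2$, they are the loose epochs of Run 3 and all of Run 1. By (8), Run 1 adds only $O(\lambda r)$ to $X_2$. By Lemma 10, each such loose epoch adds $O(M+X_d/\lambda^2)$ to $X_d$. So covered rounds account for at least $X_d/2-O(\lambda M)$ of $X_d$. They form $O(\lambda)$ intervals, and (8) gives

$$\tilde\ell_{i,d}(\text{covered rounds})\ge X_d/4-O(\lambda M).$$

Altogether,

$$Z_{i,d}\le O(X_d/r)-\frac{\lambda X_d}{16r}+O(\lambda^5r)\le O(\lambda^5r).$$

If Run 3 is completed, Lemma 9 gives $Z_{2,1},Z_{1,2}\le-M/2$. By Lemma 7, these then rise by only $O(\lambda r^2)=o(M)$, while $Z_{3,1},Z_{3,2}$ rise by $O(\lambda r)$. This proves the first claim.

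Every arm has a guarded regret, so it remains to consider a closing in coordinate $d$. No $Z_{i,d}$ increases during it. If it directly follows the opening, all $Z_{i,d}$ stay nonpositive. Otherwise the guarded regrets in coordinate $d$ handle the arms $i\ne d$. If arm $d$ is the only live arm, it is pulled forever and its own guarded regret is frozen. If it is not, then $d=2$, arms 2 and 3 are both live, and $Z_{2,2}=Z_{3,2}$ when the closing starts. Now apply (7). ∎

Once the crossing begins, the easy pair is $(1,1)$ or $(2,2)$. The override can occur only in the first case. It then freezes $R_1$ and raises $R_{2,1},R_{3,1}$ by at most $L_0$. Recall that $L_0\le H$ and $\lambda H=o(G)$.

**Lemma 12 (Crossing).** *Throughout the crossing,*

$$R_{2,1},R_{3,1}\le o(G),\qquad\omega R_{3,2}\le3G,\qquad R_{1,1}\le O(\lambda^2m),\qquad R_{1,2}\le-s/3.\tag{10}$$

*If the passing window is backed, then $R_{2,1},R_{3,1}\le-G$ when holding begins, or at time $T$ if it never begins.*

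*Proof.* By (7) and Lemmas 9–11, the crossing starts with $R_{2,1},R_{3,1},R_{3,2}\le O(H)$ and $R_{1,2}\le-s+O(H)$. Also $R_{1,1}\le X_1+o(M)=O(\lambda^2m)$. Lemma 6 gives

$$R_{j,1}(\text{crossing})+\omega N\le O(\lambda H)\qquad(j=2,3).\tag{11}$$

The regret $R_{3,2}$ rises by at most $N+L_0+1$. The second stopping rule limits the learner's losses in the two coordinates to $\mu/2+1$ and $s/2+1$. These facts give (10).

If the first stopping rule fires, (11) gives the last claim. Otherwise, let $I$ be the good interval backing the window. By Lemma 6 against arm 1, the learner's total of $\ell_{0,1}+\omega\ell_{0,2}$ is at most the total of $\phi$ plus $O(\lambda H)$. So the second rule cannot fire before $I$ ends, and all of $I$ is played by Track or by the override.

On $I$, the learner therefore loses at most $7G+O(\lambda H)$ in coordinate 1, while arms 2 and 3 each lose at least $9G$. The rounds before and after $I$ add $O(\lambda H)$ to either regret. ∎

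**Lemma 13 (Holding).** *If a crossing begins, then $R_T^{\rm fs}=O(G')$. Outside an event of probability $O(G'/M)$, a backed passing window gives $R_T^{\rm fs}=0$.*

*Proof.* If holding never begins, Lemma 12 suffices. Otherwise we show that, at time $T$,

- (a) $R_1$ has a negative entry;
- (b) $R_{2,1}$ has risen by at most $o(G)$ during holding;
- (c) either $R_{3,1}$ has risen by at most $o(G)$, or $\min_dR_{3,d}$ is at most $5G'$ and is nonpositive outside the exceptional event.

Together with Lemma 12, these imply both claims.

**The case $\omega\ge\lambda^{-3}$.** Initially $R_{3,2}\le3G'$ and $R_{1,2}\le-M/3$. By (7), (8) and Lemma 6, $R_{2,1}$ and $R_{3,1}$ rise by $O(\lambda H)$ before the switch to arm 2. After it, $R_2$ is frozen. Also $R_{1,2}$ ends below $-M/3+M/4+o(M)<0$. This gives (a), (b), and, if there is no switch, (c).

A switch requires the death of $(1,1)$, so $(2,2)$ is easy and $R_{3,2}\le4G'$ throughout. Let $P^*$ be the censored loss in coordinate 2 that the last Track step would incur by time $T$ if it never switched. This loss comes only from arm 3 and is independent of $\theta$. A switch implies $\theta<P^*$, and the event $\theta\in[P^*-5G',P^*]$ has probability $O(G'/M)$. Outside this event, arm 3 loses at least $5G'-1$ in coordinate 2 after the switch, while the learner loses at most $L_0$. Then $R_{3,2}$ ends negative, which proves (c).

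**The case $\omega<\lambda^{-3}$.** Here $\mu=m$ and $Q\le s\le T$. By (10), holding starts with

$$v\cdot R_1\le-9Q,\qquad R_{1,1}\le o(Q),\qquad v\cdot R_3\le3G'+o(G).$$

Imagine monitoring continued to the horizon. This process is independent of $\theta$ and agrees with the actual one until monitoring ends. Put $z=\ell_J-\ell_1$. The estimate $\hat z$ is unbiased for $z$, with size and second moment $O(1/\gamma)$. Since $Q\le T$, we may apply (3) with $\kappa=c/H$ for a small constant $c$. For $u\in\{(1,0),v\}$ and every interval $I$, this gives

$$|u\cdot(\hat z-z)(I)|\le Q|I|/T+O(\lambda H).\tag{12}$$

By (5) and Lemma 6, for $j=2,3$,

$$\begin{aligned}
R_1(I)&=(1-\gamma)z(I)+O(\lambda H),\\
R_j(I)&=(\ell_J-\ell_j)(I)-\gamma z(I)+O(\lambda H),\\
(\ell_{J,1}-\ell_{j,1})(I)&\le O(\lambda H).
\end{aligned}\tag{13}$$

If $(2,2)$ is easy, then also $(\ell_{J,2}-\ell_{3,2})(I)\le L_0$, and so

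$$v\cdot(\ell_J-\ell_3)(I)\le O(\lambda H).\tag{14}$$

One round lowers $\hat z_1([t])$ by at most $1/\gamma=o(Q)$ and raises $P_t$ by at most 4. Up to and including the exit, (12) therefore gives $z_1([t])\ge-5Q$ and $v\cdot z([t])\le4Q$. By (13) and $\gamma Q=H$, the regrets $R_{2,1},R_{3,1}$ rise by $O(\lambda H)$ during monitoring, and $v\cdot R_1\le-4Q$ throughout it. This gives (a)–(c) if neither exit occurs.

At Exit A, (12) gives $z_1([t])\le-2Q+o(Q)$, so $R_{1,1}\le-Q$. All three regrets in coordinate 1 then rise by only $O(\lambda H)$. Again (a)–(c) hold.

After Exit B there are at most three segments. By Lemmas 6 and 8 and (7), $v\cdot R_1$ rises by $O(\lambda H)$, which gives (a). Steer controls $R_{2,1}$ and $R_{3,1}$ directly. On a Track segment $I$, an arm $j$ that is live in coordinate 2 has $Z_{j,2}(I)\ge0$, and hence

$$Z_{j,1}(I)\le v\cdot Z_j(I)\le O(\lambda H).$$

This gives (b). It also gives (c) when $(1,1)$ is easy, because Track is then used only while arms 2 and 3 are both live.

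Finally, suppose $(2,2)$ is easy. At Exit B, $P_t\ge0$, so (12) gives $v\cdot z([t])\ge-O(\lambda H)$. By (13) and (14), $v\cdot R_3\le4G'$ at that time. For any interval $I$ after the exit, compare the learner with the sequence that plays arm 1 on $I$ and arm 3 elsewhere. Lemmas 6 and 8 give

$$v\cdot R_3([T])\le4G'+O(\lambda H)-v\cdot(\ell_3-\ell_1)(I).\tag{15}$$

Taking $I$ empty and using $v_1=1$ yields $\min_dR_{3,d}\le5G'$.

Let $P^*=\max_tP_t$ in the imagined process. Exit B implies $\theta\le P^*$, and the event $\theta\in[P^*-6G',P^*]$ has probability at most $6G'/Q=O(G'/M)$. Outside this event, the maximum is attained after the exit, and $P$ rises by at least $6G'-4$ on the interval $I$ between them. By (12), $v\cdot z(I)\ge6G'-o(G)$. By (14), $v\cdot(\ell_3-\ell_1)(I)\ge5G'$.

This last inequality concerns only the fixed loss sequence, so it can be inserted in (15) for the actual play. It gives $v\cdot R_3([T])<0$, which completes (c). ∎

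**Proof of Theorem 4.** Bounded $T$ is trivial, and (1) covers $L_0>H$. Otherwise, plays without a crossing contribute $O(L_0+\lambda^5r)$ by Lemma 11. By Lemmas 10 and 13, plays with a crossing contribute

$$O(G')\cdot O\big(\lambda^3r^{-1/2}+G'/M\big)=O\big(\lambda^6r^{3/2}\cdot\lambda^3r^{-1/2}\big)=O(\lambda^9r).\qquad∎$$

### A.6 Proof of the minimax theorem

For $K=2$, combine Theorem 2(1) with the better of Theorem 3 and (1). For $K=3$ and $D\ge3$, combine Theorem 2(2) with (1). For $K=3$ and $D=2$, the upper bound is the better of Theorem 4 and (1). The lower bound follows from parts 1 and 3 of Theorem 2, because $T^{1/3}\le U_0^{1/3}+1+L_0$ and $W\le U_0$. The case $K\ge4$ is (1). ∎
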